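# Critical data size for unsupervised learning with a growing number of correlated hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations predict that a restricted Boltzmann machine starts to learn at a critical data size which does not depend on its finite number of hidden units, and which is lowered by correlations between receptive fields. We determine the exact information-theoretic threshold for $N$ visible units and any number $K=o(N)$ of hidden units with ferromagnetically correlated receptive fields. Under a decay condition and a spectral condition, it is $\alpha_c=\beta^{-4}\lambda^{-2}$ samples per visible unit, where $\lambda$ is the top eigenvalue of a product of two correlation matrices. Both conditions hold for every fixed ferromagnetic teacher. Below $\alpha_c$ no estimator learns the receptive fields, and above it a posterior sample overlaps with individual ones. For uncorrelated fields, we prove that the student–teacher overlap matrix is asymptotically a signed permutation matrix times the overlap of the one-unit machine. The range $K=o(N)$ is optimal for the free energy: when $K$ is proportional to $N$, it leaves its random-guess value at every positive data density.

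## 1. Introduction

An unsupervised learner has to extract latent features from unlabeled samples. The restricted Boltzmann machine (RBM) is a simple network in which the amount of data needed for this task can be computed. Each hidden unit carries one feature, its receptive field. A teacher RBM with $N$ visible units generates $M\simeq\alpha N$ samples at inverse temperature $\beta$, and a student tries to infer the receptive fields from them.

For one hidden unit, Huang and Toyoizumi found a continuous transition at $\alpha_c=\beta^{-4}$ [2, 3]. Barra et al. conjectured that this value holds for any finite number of hidden units [4]. Hou, Wong and Huang [1] supported the conjecture for two units by a replica calculation. For two receptive fields with correlation $q$, and a student who ignores this correlation, they obtained
$$\alpha_c=\frac{\beta^{-4}}{\lambda(q)},\qquad \lambda(q)=(1+|q|)\bigl(1+\tanh(\beta^2|q|)\bigr).\tag{1}$$
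Hou and Huang predicted $\beta^{-4}\lambda(q)^{-2}$ for a student who knows $q$ [5]. Thériault, Tosello and Tantari extended (1) to any finite number of units [6]. All these thresholds come from the linear stability of a replica-symmetric solution, which does not exclude an earlier discontinuous transition.

Rigorous results exist for related problems. Xu, Krzakala and Zdeborová analyzed likelihood training of an RBM with finitely many hidden units on spiked data [7]. For matrix factorization in Gaussian noise, the replica formula is known at finite rank [8] and at rank $o(N^{1/20})$ [9]. Its reduction to rank one in the symmetric case was conjectured for all sublinear ranks [10] and proved, under further hypotheses, for rank $o(\sqrt{\ln N})$ [11]. For finitely many correlated spikes in a multi-view model, Yang, Sen and Lu give conditions under which the spectral threshold is optimal [12].

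Here we determine the threshold of the RBM itself, over all estimators, for every $K=o(N)$. The receptive fields may be correlated along a growing network, so the problem need not split into finite pieces. We also prove that individual receptive fields are learned, and not merely their span. This does not follow from a free energy formula, because a rotation of the hidden units carries too little entropy to affect the free energy.

The proofs use adaptive interpolation [13] and the correlation inequality of Ding, Song and Sun [14]. That inequality was earlier used along a Gaussian flow by Bauerschmidt and Dagallier [15]. The identification of individual units rests on the principle of independent component analysis [16], that mixing many sources produces a Gaussian.

## 2. Model definition and mean-field methods

### 2.1. Model with many hidden units

The teacher's weights form a matrix $\xi\in\{\pm1\}^{N\times K}$. Its columns $\xi^k$ are the receptive fields, and its rows are independent with law $\pi$. Given $\xi$, we draw $M$ independent pairs $(\sigma^\mu,h^\mu)\in\{\pm1\}^N\times\{\pm1\}^K$ from
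$$P(\sigma^\mu,h^\mu\mid\xi)=\frac1{Z(\xi)}\exp\Bigl(\frac{\beta}{\sqrt N}\,(\sigma^\mu)^\top\xi\,h^\mu\Bigr).$$
The student observes only $\sigma=(\sigma^1,\dots,\sigma^M)$. We fix $\beta>0$ and let $M/N\to\alpha\in(0,\infty)$. Both $K$ and $\pi$ may depend on $N$.

We assume that $\pi$ is a *ferromagnet*: $\pi(x)\propto\exp(\sum_{k<l}J_{kl}x_kx_l)$ with all $J_{kl}\ge0$. Reversing a receptive field does not change the law of the data, so it suffices that this holds after such reversals. Define
$$Q=\mathbb E_\pi[xx^\top],\qquad \rho(h)\propto e^{\beta^2h^\top Qh/2},\qquad R=\mathbb E_\rho[hh^\top].$$
The entries of $Q$ are nonnegative, so $\rho$ is a ferromagnet too. It approximates the law of the hidden activity. Our standing assumption is that, for some $\chi$ independent of $N$,
$$\max_k\sum_l\bigl(\sqrt{Q_{kl}}+\sqrt{R_{kl}}\bigr)\le\chi.\tag{A}$$

An estimator $\hat\xi$ is a possibly randomized function of $\sigma$. The labels and signs of the hidden units cannot be identified, so we measure learning by the matched overlap
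$$\mathrm{ov}(\hat\xi)=\max_{p\in S_K}\frac1{NK}\sum_k|\hat\xi^{p(k)}\cdot\xi^k|.$$
We write $\tilde\xi$ for a sample from the posterior $\mathbb P(\xi\mid\sigma)$, independent of $\xi$ given $\sigma$. The free energy per weight is
$$F_N=\frac1{NK}\mathbb E\ln\Omega,\qquad\Omega=2^{NM}\,\mathbb P(\sigma).$$
Thus $NKF_N$ is the relative entropy of the data with respect to uniform noise.

### 2.2. Free energy of the model

Let $\nu$ be a centered law on $\{\pm1\}^K$ with correlation matrix $G$. For a positive semidefinite matrix $S$, observe $x\sim\nu$ through $S^{1/2}x+z$, with $z$ standard Gaussian. Writing $\langle\cdot\rangle$ for the posterior mean, set
$$\psi_\nu(S)=\tfrac12\operatorname{tr}(SG)-I(x;S^{1/2}x+z),\qquad \mathsf m_\nu(S)=\mathbb E\,\langle x\rangle\langle x\rangle^\top .$$
For $s\ge0$ and positive semidefinite $K\times K$ matrices $a,b$, define
$$\Phi_s(a,b)=\frac1K\Bigl[\psi_\pi(sI+\alpha\beta^2b)+\alpha\psi_\rho(\beta^2a)-\frac{\alpha\beta^2}2\operatorname{tr}(ab)\Bigr],\qquad f_N(s)=\max_{0\preceq b\preceq R}\ \inf_{a\succeq0}\Phi_s(a,b).$$
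Let $F_N(s)$ be the free energy when $\sqrt s\,\xi+Z$ is also observed, with $Z$ a standard Gaussian matrix (see Appendix B). Then $F_N(0)=F_N$.

**Proposition 1.** *If $K=o(N)$ and (A) holds, then $\sup_{s\le3}|F_N(s)-f_N(s)|\to0$. If $\pi$ is uniform, the same holds with $a,b$ restricted to multiples of the identity.*

### 2.3. Critical data size

Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $QR$, which are real and nonnegative. Put
$$\overline\lambda=\limsup_N\lambda_1,\qquad\underline\lambda=\sup\Bigl\{x:\ \liminf_N\tfrac1K\#\{j:\lambda_j\ge x\}>0\Bigr\}.$$

**Theorem 1.** *Let $K=o(N)$ and assume (A).*

*(i) If $\alpha\beta^4\overline\lambda^2<1$, then $F_N\to0$, and $\mathbb E\,\mathrm{ov}(\hat\xi)\to0$ for every estimator with entries in $[-1,1]$.*

*(ii) If $\alpha\beta^4\underline\lambda^2>1$, then $\liminf F_N>0$ and $\liminf\mathbb E\,\mathrm{ov}(\tilde\xi)>0$.*

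*In particular, if $\overline\lambda=\underline\lambda=\lambda$, the critical data density is exactly*
$$\alpha_c=\beta^{-4}\lambda^{-2}.\tag{2}$$

## 3. Results and discussion

We first evaluate (2) for several teachers.

- **Independent groups.** Suppose the hidden units form independent copies of one fixed ferromagnetic group. Then $Q$ and $R$ are block diagonal, (A) holds at every $\beta$, and $\lambda$ is the top eigenvalue for one group. So $\alpha_c$ does not depend on the number of groups. The case of a single group covers every fixed ferromagnetic teacher.
- **Uncorrelated fields.** Here $Q=R=I$ and $\alpha_c=\beta^{-4}$. This proves the conjecture of [1, 4] and extends it from finite $K$ to all $K=o(N)$.
- **Correlated pairs.** The minimal model of [1] with $|q|<1$ has $\lambda=\lambda(q)$. The prediction of [5] is therefore exact at every $\beta$, also for $o(N)$ pairs. The optimal threshold is smaller than (1) by the factor $\lambda(q)$.
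- **Topographic correlations.** Let the units lie on a ring, with $\pi$ translation invariant and $Q,R$ decaying exponentially, uniformly in $N$. Their Fourier symbols are uniformly Lipschitz and maximal at frequency zero. Hence $\lambda$ is the product of the susceptibilities $\lim\sum_lQ_{1l}$ and $\lim\sum_lR_{1l}$, whenever these limits exist.

Next we consider permutation symmetry for uniform $\pi$. In this case the posterior is the prior-free one of [1]. Let $\mathsf m(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma z)$. For $\alpha\beta^4>1$, let $q_*=q_*(\alpha)$ be the unique positive solution of the one-unit equation [3]
$$q=\mathsf m\bigl(\alpha\beta^2\,\mathsf m(\beta^2q)\bigr).\tag{3}$$

**Theorem 2.** *Let $\pi$ be uniform, $K=o(N)$ and $\alpha\beta^4>1$. With $\Pi$ ranging over signed permutation matrices,*
$$\frac1K\,\mathbb E\min_\Pi\Bigl\|\frac{\tilde\xi^\top\xi}N-q_*\Pi\Bigr\|_F^2\to0,\qquad\inf_{\hat\xi}\frac1{NK}\,\mathbb E\min_\Pi\|\hat\xi\Pi-\xi\|_F^2\to1-q_*.$$

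Thus all but $o(K)$ student units specialize to distinct teacher units immediately above $\alpha_c$. Each learns as well as it would in a one-unit machine. This is the one-to-one solution proposed in [1, 6] for finite $K$.

Finally, Theorem 1(i) does not extend to an extensive hidden layer.

**Theorem 3.** *Let $\pi$ be uniform and let $K/N$ converge to a positive finite limit. Then $\liminf F_N>0$ for every $\alpha>0$ and $\beta>0$.*

## 4. Summary

For ferromagnetically correlated receptive fields and $K=o(N)$, the number of hidden units affects the critical data size only through the eigenvalue $\lambda$. No earlier discontinuous transition occurs, and individual receptive fields are learned directly above the threshold.

Several questions remain. We do not analyze the student of (1) when $q\neq0$, frustrated priors, the window left by Theorem 1 when $\underline\lambda<\overline\lambda$, or efficient algorithms. We do not locate the later transition at which correlated units separate from one another. Theorem 3 concerns the free energy, and it leaves open the threshold for learning individual units when $K\propto N$.

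## Appendix A. Preliminary estimates

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $|w|$, $|w|_p$ for the Euclidean and $\ell^p$ norms. Constants $c,C>0$ do not depend on $N$. Until Appendix F, $\kappa=K/N\to0$. We use four known facts.

**(F1) Gaussian channels** [17]. The function $\psi_\nu$ is convex with gradient $\mathsf m_\nu/2$. The map $\mathsf m_\nu$ is continuous and increasing in the semidefinite order. Moreover, $\frac d{dr}\mathsf m_\nu(rS)=\mathbb E[\Gamma_rS\Gamma_r]$, where $\Gamma_r$ is the posterior covariance at $rS$. These statements hold for any bounded signal, also conditionally on other observations.

**(F2) Ferromagnets.** Let $\nu$ be a ferromagnet on $n$ spins whose correlation matrix $G$ has row sums at most $\chi$. Add arbitrary external fields, and possibly freeze some spins. The FKG inequality and [14, Theorem 1.1 and Corollary 1.3] give
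$$0\le\mathbb E[x_l\mid x_k=1]-\mathbb E[x_l\mid x_k=-1]\le2G_{kl},\qquad0\le\operatorname{Cov}(x_k,x_l)\le G_{kl}.\tag{4}$$
The second bound gives $\ln\mathbb E_\nu e^{w\cdot x}\le\chi|w|^2/2$. By the first bound and monotone coupling, the Doob martingale of a Hamming 1-Lipschitz function has increments at most $\chi$. The Azuma inequality and the Bobkov–Götze duality then give a transport inequality of Marton's type [18]: any law $\nu'$ can be coupled to $\nu$ so that
$$\mathbb E|x-x'|^2\le C\sqrt{n\,\mathrm{KL}(\nu'\|\nu)}.\tag{5}$$

**(F3) Concentration** [19, Chapters 5–7]. Consider independent coordinates, each either $\pm1$-valued with mean $\tanh\vartheta_j$ or Gaussian $\mathcal N(\vartheta_j,1)$. Let $g$ be convex and $\Lambda$-Lipschitz. If all coordinates are binary, we may instead assume that the squared changes of $g$ under single flips sum to at most $\Lambda^2$ at every point. Then $g-\mathbb Eg$ is subgaussian with variance proxy $C\Lambda^2$.

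It follows that $\vartheta\mapsto\mathbb Eg$ is $C\Lambda$-Lipschitz. Indeed, its gradient consists of the covariances of $g$ with the coordinates, and has norm at most $\sqrt{\operatorname{Var}g}$ by Bessel's inequality.

**(F4) Random matrices** [20, Remark 5.40]. Let $V$ be $N\times K$ with i.i.d. subgaussian rows of second moment $G$. With probability at least $1-2e^{-cy^2}$, we have $\|V^\top V/N-G\|\le\max(\delta,\delta^2)$, where $\delta=C\sqrt{K/N}+y/\sqrt N$.

By (F2) and (F4), $\|\xi\|\le C_0\sqrt N$ with probability at least $1-2e^{-N}$, for some $C_0\ge1$. **In Appendices B–E we condition the prior on this event.** This changes the law of $(\xi,\sigma,\tilde\xi)$ by $O(e^{-N})$ in total variation and the entropy of $\sigma$ by $O(1)$. It therefore does not affect Proposition 1 or Theorems 1 and 2.

Let $H$ have rows $h^\mu$. Put $X=(\xi,H)$, $\theta=\beta\xi H^\top/\sqrt N$ and $u=\tanh\theta$ entrywise. Given $X$, the entries of $\sigma$ are independent with means $u$. Let $p_\xi$ be the law of $h^\mu$ given $\xi$, and let $\mathbb P_0=\pi^{\otimes N}\otimes\rho^{\otimes M}$.

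**Lemma 1.** *(a) $\mathbb E\,\mathrm{KL}(p_\xi\|\rho)=o(K)$. Hence the law of $X$ has relative entropy $o(NK)$ with respect to $\mathbb P_0$.*

*(b) Let $J$ be any random variable taking $e^{o(NK)}$ values. There is $X'\sim\mathbb P_0$, independent of $J$, with $\mathbb E\|X-X'\|_F^2+\mathbb E\|\theta-\theta'\|_F^2=o(NK)$.*

*(c) $\sum_{i,\mu}\mathbb E[u_{i\mu}^4+(\theta_{i\mu}-u_{i\mu})^2]=o(NK)$.*

*Proof.* (a) We have $p_\xi(h)\propto\prod_i\cosh\vartheta_i$, where $\vartheta=\beta\xi h/\sqrt N$. Put $\delta=\|\xi^\top\xi/N-Q\|$. The bounds $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$, with Jensen's inequality for the normalization, give
$$\ln\frac{p_\xi(h)}{\rho(h)}\le\beta^2K\delta+\mathbb E_\rho\sum_i\vartheta_i^4\le\beta^2K\delta+CK\kappa.$$
By (F4), $\mathbb E\delta\le C\sqrt\kappa$.

(b) The conditional law of $X$ given $J$ has mean relative entropy $o(NK)$ with respect to the ferromagnet $\mathbb P_0$. Apply (5) for each value of $J$ to bound $X-X'$. Next,
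$$\|\theta-\theta'\|_F\le C\|H-H'\|_F+\beta\|\xi-\xi'\|_F\|H'\|/\sqrt N.$$
Conclude by Cauchy–Schwarz, using $\mathbb E\|H'\|^4\le CN^2$ and $\|\xi-\xi'\|_F^2\le4NK$.

(c) The functions $\tanh^2x$ and $|x-\tanh x|$ are 1-Lipschitz and at most $x^2$. So each summand is at most $4\theta_{i\mu}'^4+4(\theta_{i\mu}-\theta_{i\mu}')^2$, and $\mathbb E\theta_{i\mu}'^4\le C\kappa^2$. ∎

## Appendix B. Computation of the free energy

For $t\in[0,1]$ and $S,T\succeq0$, consider the observations
$$\mathcal Y=(\sigma^t,\ \xi S^{1/2}+Z,\ HT^{1/2}+Z').$$
Here $\sigma^t$ is obtained from $\sigma$ by independent flips, so that its conditional mean is $\sqrt t\,u$. Let $\Omega$ be the density of $\mathcal Y$ with respect to uniform and Gaussian noise. Put $F(t,S,T)=\mathbb E\ln\Omega/(NK)$ and $F_N(s)=F(1,sI,0)$. Define
$$m=\langle\xi\rangle,\qquad A=\mathbb E\,m^\top m/N,\qquad B=\mathbb E\langle H\rangle^\top\langle H\rangle/M.$$
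By (F1), $\nabla_SF=A/(2K)$ and $\nabla_TF=MB/(2NK)$.

The matrix $A$ is continuous and increasing in $(t,S,T)$, since weaker observations can be simulated from stronger ones. Also $\|A\|\le C_0^2$ and $\operatorname{tr}A\le K$. All estimates below are uniform in $t$ and in $S,T$ of bounded operator norm.

The natural parameter of $\sigma^t$ is $\operatorname{artanh}(\sqrt t\tanh\theta)$, a 1-Lipschitz function of $\theta$ that vanishes at $0$. Since $\|\theta\|_F\le C\sqrt{NK}$ on the support of the prior, $\ln\Omega$ is convex and $C\sqrt{NK}$-Lipschitz in $\mathcal Y$. So (F3) applies conditionally on $X$.

**Lemma 2 (overlap concentration).** *There is $\eta_N\to0$ with the following property. For $\epsilon\in(0,1]$, let*
$$\Delta=\tfrac1K\operatorname{tr}[A(t,S+\epsilon I,T)-A(t,S,T)],\qquad e=\Delta+\eta_N/\epsilon.$$
*Let $V$ be an $N\times K$ matrix with $\|V\|\le C_0\sqrt N$ that is independent of $\xi$ given $\mathcal Y$. Then*
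$$\mathbb E\|(\xi-m)^\top V/N\|_F^2\le CKe,\qquad\mathbb E\|m^\top m/N-A\|_F^2\le CKe.\tag{6}$$

*Proof.* Add the observation $\sqrt r\,\xi+Z''$. Let $m_r$ be the new posterior mean and $\Gamma_r$ the $NK\times NK$ posterior covariance. By (F1), $\int_0^\epsilon\mathbb E\|\Gamma_r\|_F^2\,dr\le NK$. Choose $r\le\epsilon$ with $\mathbb E\|\Gamma_r\|_F^2\le NK/\epsilon$. Then
$$\mathbb E\|(\xi-m_r)^\top V\|_F^2=\mathbb E\operatorname{tr}[\Gamma_r(I_K\otimes VV^\top)]\le\sqrt{NK/\epsilon}\;C_0^2NK=CN^2K\sqrt{\kappa/\epsilon}.$$
Since $\mathbb E\|m_r-m\|_F^2\le NK\Delta$, the first bound follows.

For the second bound, write $\hat A=m^\top m/N$ and $A^+=A(t,S+\epsilon I,T)$. For $0\preceq P\preceq I$, add the observation $\sqrt\epsilon\,\xi P^{1/2}+Z''$, and call the new density $\Omega_P$. By (F1),
$$\mathbb E[\ln\Omega_P-\ln\Omega\mid\mathcal Y]=\frac12\int_0^\epsilon\mathbb E\bigl[\operatorname{tr}(P\,m_{P,r}^\top m_{P,r})\bigm|\mathcal Y\bigr]dr,$$
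where $m_{P,r}$ is the posterior mean at strength $r$. By Jensen's inequality this is at least $\frac{\epsilon N}2\operatorname{tr}(P\hat A)$. By monotonicity its expectation is at most $\frac{\epsilon N}2\operatorname{tr}(PA^+)$.

Take a $\kappa$-net $\mathcal N$ of the matrices $P$ in operator norm, with $\ln|\mathcal N|\le K^2\ln(3/\kappa)=o(NK)$. Let $J\in\mathcal N$ maximize $\operatorname{tr}P(\hat A-A^+)$. It is a function of $\mathcal Y$. With $g_P(X)=\mathbb E[\ln\Omega_P\mid X]$ and $\bar g_P=\mathbb E\ln\Omega_P$, we get
$$\frac{\epsilon N}2\,\mathbb E\operatorname{tr}J(\hat A-A^+)\le\mathbb E[\ln\Omega_J-g_J(X)]+\mathbb E[g_J(X)-\bar g_J].$$
By (F3) and the subgaussian maximal inequality, the first term is at most $C\sqrt{NK\ln|\mathcal N|}=o(NK)$.

For the second term, extend $g_P$ to all configurations by generating the observations from them and keeping the function $\ln\Omega_P$ fixed. By (F3),
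$$|g_P(X)-g_P(X')|\le C\sqrt{NK}\,\bigl(\|X-X'\|_F+\|\theta-\theta'\|_F\bigr).$$
Take $X'$ from Lemma 1(b). Then $\mathbb Eg_J(X)=\mathbb Eg_J(X')+o(NK)$, and $\mathbb Eg_P(X')=\bar g_P+o(NK)$ uniformly in $P$. Since $X'$ is independent of $J$, the second term is $o(NK)$.

The net error is at most $2\kappa K$, so $\mathbb E\operatorname{tr}(\hat A-A^+)_+\le o(K)/\epsilon$. Therefore
$$\mathbb E\|\hat A-A\|_*\le2\,\mathbb E\operatorname{tr}(\hat A-A^+)_++2K\Delta\le CKe.$$
Both matrices have bounded operator norm, so the Frobenius bound follows. ∎

**Lemma 3.** *For $0<t<1$,*
$$\Bigl|\partial_tF-\frac{\alpha\beta^2}{2K}\operatorname{tr}(AB)\Bigr|\le C\sqrt e+o(1)\bigl(1+|\ln(1-t)|\bigr).$$
*Moreover, $F(0,S,T)=[\psi_\pi(S)+\alpha\psi_\rho(T)]/K+o(1)$.*

*Proof.* Give each entry of $\sigma^t$ its own parameter $t$. Fix an entry, and let $w$ and $v$ be the conditional means of $u_{i\mu}$ and $u_{i\mu}^2$ given all other observations. By the chain rule for entropy, $\mathbb E\ln\Omega$ depends on this entry's parameter only through
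$$\mathbb E\sum_{j\ge1}\frac{(tw^2)^j}{2j(2j-1)}.$$
The derivative of this expression differs from $\frac12\mathbb Ew^2$ by at most $|\ln(1-t)|\,\mathbb Eu_{i\mu}^4$. Bayes' rule gives
$$\mathbb E(\langle u_{i\mu}\rangle-w)^2=\mathbb E\frac{t(v-w^2)^2}{1-tw^2}\le\mathbb Ev^2\le\mathbb Eu_{i\mu}^4.$$
Summing over entries and using Lemma 1(c),
$$\partial_tF=\frac{\mathbb E\|\langle\theta\rangle\|_F^2}{2NK}+o(1)\bigl(1+|\ln(1-t)|\bigr).$$

Let $(\xi^\circ,H^\circ)$ be a posterior replica given $\mathcal Y$, and put $D=\xi^\top\xi^\circ/N-A$. Write $\xi^\top\xi^\circ-m^\top m=(\xi-m)^\top\xi^\circ+m^\top(\xi^\circ-m)$. Then (6) gives $\mathbb E\|D\|_F^2\le CKe$. Now
$$\mathbb E\|\langle\theta\rangle\|_F^2=\beta^2M\operatorname{tr}(AB)+\beta^2\,\mathbb E\operatorname{tr}(HDH^{\circ\top}).$$
With $H'$ from Lemma 1(b), the last trace is at most
$$\sqrt{MK}\,\bigl(\|H-H'\|_F\|D\|+\|H'\|\,\|D\|_F\bigr)$$
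in absolute value. Its mean is at most $NK(o(1)+C\sqrt e)$.

At $t=0$, let $\Omega_0$ be the density of the observations when $X\sim\mathbb P_0$. By data processing and Lemma 1(a), $0\le\mathbb E\ln(\Omega/\Omega_0)\le o(NK)$. By (F3) and Lemma 1(b), $\mathbb E\ln\Omega_0$ is within $o(NK)$ of its value under $\mathbb P_0$. That value is $N\psi_\pi(S)+M\psi_\rho(T)$. ∎

**Proof of Proposition 1.** Let $\hat b(A)$ be either a constant $b_0$ with $0\preceq b_0\preceq R$, or the increasing map $\mathsf m_\rho(\beta^2A)\preceq R$. For $r\in[0,1]$, consider
$$\dot S=\alpha\beta^2\,\hat b(A),\qquad\dot T=\beta^2A,\qquad A=A(1-r,S,T),$$
started from $(S,T)=((s+j\epsilon)I,0)$ for $j=0,\dots,n$. We take $\epsilon=\sqrt{\eta_N}$ and $n=\lceil\epsilon^{-1/2}\rceil$.

The vector field is continuous, bounded, increasing and positive semidefinite. Its Picard iterates, started from the constant path, therefore increase to a solution $(S_j,T_j)$. Induction on the iterates gives
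$$S_{j+1}\succeq S_j+\epsilon I,\qquad T_{j+1}\succeq T_j.$$
By monotonicity of $A$, the values of $\Delta$ on these paths telescope: $\sum_{j<n}\Delta_j(r)\le1$. Hence $\int_0^1e\,dr\to0$ along one of the paths.

On that path, Lemma 3 gives $\frac d{dr}F(1-r,S,T)=\frac{\alpha\beta^2}{2K}\operatorname{tr}(A\hat b)$, up to an error with integral $o(1)$. The initial shift $j\epsilon\to0$ is negligible, because $F_N$ and $\psi_\pi/K$ are Lipschitz in $s$. Thus
$$KF_N(s)=\psi_\pi\Bigl(sI+\alpha\beta^2\!\int\hat b\Bigr)+\alpha\psi_\rho\Bigl(\beta^2\!\int A\Bigr)-\frac{\alpha\beta^2}2\int\operatorname{tr}(A\hat b)+o(K).$$

The choice $\hat b=b_0$ gives $F_N(s)\ge\inf_a\Phi_s(a,b_0)-o(1)$. For the choice $\hat b=\mathsf m_\rho(\beta^2A)$, convexity gives $F_N(s)\le\int\Phi_s(A,\hat b)\,dr+o(1)$. Here $A$ minimizes $\Phi_s(\cdot,\hat b)$, so the integrand is at most $f_N(s)$.

For uniform $\pi$, the model is invariant under signed permutations of the hidden units. So $A$ is a multiple of $I$ whenever $S$ and $T$ are, and the argument stays within such matrices. ∎

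## Appendix C. Derivation of the critical data size

The maximum defining $f_N$ is attained, by upper semicontinuity.

**Lemma 4.** *Let $b$ attain $f_N(s)$. Put $a=\mathsf m_\pi(sI+\alpha\beta^2b)$ and $b'=\mathsf m_\rho(\beta^2a)$. Then $b'$ also attains $f_N(s)$, and $b\preceq b'$. Moreover, $\operatorname{tr}a/(2K)$ is a subgradient of $f_N$ at $s$, and*
$$f_N(s)\le\operatorname{tr}[(sI+\alpha\beta^2b)a]/(2K).\tag{7}$$

*Proof.* By convexity, $b$ minimizes $\Phi_s(a,\cdot)$ and $a$ minimizes $\Phi_s(\cdot,b')$. Hence
$$f_N(s)\ge\inf\Phi_s(\cdot,b')=\Phi_s(a,b')\ge\Phi_s(a,b)\ge\inf\Phi_s(\cdot,b)=f_N(s).$$
So equality holds throughout, and $a$ minimizes $\Phi_s(\cdot,b)$ over the semidefinite cone. The gradient there is a positive multiple of $b'-b$, and it must be positive semidefinite. The last two claims follow from convexity of $\psi_\pi$, using $f_N(s)\le\Phi_s(0,b)$ for (7). ∎

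**Choice of side information.** Enlarge $\eta_N$ so that it also bounds the error in Proposition 1, and take $\epsilon,n$ as above. By telescoping, some $s_N\in\{\epsilon,2\epsilon,\dots,n\epsilon\}$ has $\Delta\le2/n$ at $(1,s_NI,0)$, simultaneously for two given data densities. Thus
$$s_N\to0,\qquad\eta_N/s_N\to0,\qquad e\to0.$$
From now on, $A$ and $m$ refer to this point. By (F1), $F_N(s)$ is convex, with $F_N'(s_N)=\operatorname{tr}A/(2K)$.

Given an estimator $\hat\xi$, choose an $N\times K$ isometry $U$ whose range contains its columns. Applying (6) to $V=\sqrt N\,U$ gives
$$\mathbb E\|U^\top\xi\|_F^2\le N\operatorname{tr}A+o(NK).\tag{8}$$

**Proof of Theorem 1(i).** We first bound $\mathsf m_\nu$ for a ferromagnet $\nu$ with correlation matrix $G$. Let $x,y$ be positive vectors with $Gx\le y$ entrywise, and let $c\ge0$. We claim that
$$\mathsf m_\nu\bigl(c\operatorname{diag}(x/y)\bigr)\preceq c\operatorname{diag}(y/x).\tag{9}$$
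Indeed, for diagonal $S$ the posterior is $\nu$ in an external field. So $0\le\Gamma_r\le G$ entrywise, by (4). For $S=c\operatorname{diag}(x/y)$ this gives
$$\Gamma_rS\Gamma_rx\le\Gamma_rSy=c\,\Gamma_rx\le cy.$$
By (F1), the symmetric matrix $\mathsf m_\nu(S)$ has nonnegative entries and satisfies $\mathsf m_\nu(S)x\le cy$. The Schur test gives (9).

Fix $\lambda>\overline\lambda$ with $\alpha\beta^4\lambda^2<1$. For large $N$, put
$$w=\sum_{j\ge0}(RQ/\lambda)^j\mathbf 1,\qquad v=Qw.$$
Then $0<w\le v\le Rv\le\lambda w$. Thus $D=\operatorname{diag}(v/w)$ satisfies $I\preceq D\preceq\lambda I$.

Take $a,b$ from Lemma 4, and let $c\ge0$ be minimal with $a\preceq cD$. Applying (9) to $\rho$ with $(x,y)=(v,\lambda w)$ gives
$$b\preceq\mathsf m_\rho(\beta^2cD)\preceq\beta^2\lambda^2c\,D^{-1}.$$
Now use $I\preceq\lambda D^{-1}$ and apply (9) to $\pi$ with $(x,y)=(w,v)$:
$$a\preceq(s\lambda+\alpha\beta^4\lambda^2c)\,D.$$
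By minimality, $c\le s\lambda/(1-\alpha\beta^4\lambda^2)$. So $\|a\|,\|b\|\le Cs$, and (7) gives $f_N(s)\le Cs^2$.

Since $F_N(s)\ge0$, it follows that $F_N\to0$ and
$$\operatorname{tr}A/K\le2F_N(2s_N)/s_N\to0.$$
Finally, $\mathrm{ov}(\hat\xi)\le\|U^\top\xi\|_F/\sqrt{NK}$ by Cauchy–Schwarz, and (8) completes the proof. ∎

**Above the threshold.** Fix $\lambda<\underline\lambda$ with $\alpha\beta^4\lambda^2>1$. Gaussian inputs maximize mutual information at given covariance. Hence
$$\psi_\nu(S)\ge\operatorname{tr}g(G^{1/2}SG^{1/2}),\qquad g(x)=\tfrac12\bigl(x-\ln(1+x)\bigr).$$
Let $P$ project onto the eigenvalues of $R^{1/2}QR^{1/2}$ that are at least $\lambda$. Its rank $r$ is at least $cK$. Take $b=\delta R^{1/2}PR^{1/2}$ with $0<\delta<1$. Then $\psi_\pi(\alpha\beta^2b)\ge r\,g(\alpha\beta^2\lambda\delta)$.

For any $a\succeq0$, put $T=\beta^2R^{1/2}aR^{1/2}$. Since $g$ is convex and nonnegative,
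$$\psi_\rho(\beta^2a)-\tfrac{\beta^2}2\operatorname{tr}(ab)\ge\operatorname{tr}g(T)-\tfrac\delta2\operatorname{tr}(PT)\ge r\min_{x\ge0}\bigl[g(x)-\tfrac{\delta x}2\bigr]=\tfrac r2\bigl(\delta+\ln(1-\delta)\bigr).$$
Therefore
$$f_N(0)\ge\frac rK\Bigl[\frac{\alpha\delta^2}4(\alpha\beta^4\lambda^2-1)-O(\delta^3)\Bigr].$$
Choosing $\delta$ small proves $\liminf F_N>0$. By (7), the matrix $a$ of Lemma 4 at $s=0$ has trace at least $cK$. Convexity then gives
$$\frac{\operatorname{tr}A}K\ge\frac{2\bigl(F_N(s_N)-F_N(0)\bigr)}{s_N}\ge\frac{\operatorname{tr}a}K-o(1)\ge c-o(1).\tag{10}$$

## Appendix D. Recovery of individual receptive fields

Inequality (10) uses side information about the teacher. We now remove it by letting the student generate side information from its own posterior sample. Held-out data then force the result to align with individual teacher units.

Choose $\alpha_1<\alpha$ with $\alpha_1\beta^4\underline\lambda^2>1$. Split $\sigma=(\sigma_1,\sigma_2)$, where $\sigma_1$ contains $\lfloor\alpha_1N\rfloor$ samples and $\sigma_2$ contains the remaining $M_2$. Split $H$ and $\theta$ accordingly. With $\tilde\xi$ sampled given all of $\sigma$, put
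$$Y=\sqrt{s_N}\,\xi+Z,\qquad\tilde Y=\sqrt{s_N}\,\tilde\xi+\tilde Z.$$
Let $m=\mathbb E[\xi\mid\sigma_1,Y]$ and $A=\mathbb Em^\top m/N$. Let $\tilde m$ be the same function evaluated at $(\sigma_1,\tilde Y)$. Then $\tilde m$ is an estimator, and $(\sigma,\tilde m)$ has the same law as $(\sigma,m)$.

Write $\varphi(w)=\mathbb E_\rho\cos(w\cdot h)$ and $w_k=\xi^\top\tilde m^k/N$.

**Lemma 5.** *For every real $\omega$, $\ \frac1K\sum_k\mathbb E|\varphi(\omega w_k)-\varphi(\omega Ae_k)|\to0$.*

*Proof.* For $V\in\{m,\tilde m\}$ with columns $v_k$, define
$$\hat c_k=\frac1{M_2}\sum_{\sigma^\mu\in\sigma_2}\cos\frac{\omega\,v_k\cdot\sigma^\mu}{\sqrt N},\qquad c_k=e^{-\omega^2|v_k|^2/(2N)}\,\varphi\Bigl(\frac{\omega\beta\,\xi^\top v_k}N\Bigr).$$
We first show that
$$\frac1K\sum_k\mathbb E|\hat c_k-c_k|\to0.\tag{11}$$

Let $\varepsilon_k=\pm1$ be the sign of $\hat c_k-c_k$, and let $J=(V,\varepsilon)$. Given $\xi$, the matrix $m$ is independent of $(\sigma_2,H_2)$. For $\tilde m$, data processing gives
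$$I(\tilde m;\sigma_2,H_2\mid\xi)\le I(\tilde Y;\sigma_2,H_2\mid\xi,\sigma_1)\le I(\tilde Y;\tilde\xi)\le s_NNK/2.$$
The signs add at most $K\ln2$. In both cases, therefore, $I(J;\sigma_2,H_2\mid\xi)=o(NK)$.

For fixed $J$, consider $g_J(\sigma_2)=M_2\sum_k\varepsilon_k\hat c_k$. Its gradient has norm at most $C\sqrt{NK}$, and its second derivative in each coordinate is at most $\omega^2\kappa$ in absolute value. So (F3) applies with $\Lambda=C\sqrt{NK}$.

Let $\bar g_J(\theta_2)$ be its mean over fresh spins with fields $\theta_2$. The Donsker–Varadhan inequality, applied as in [21] and conditionally on $(\xi,H_2)$, gives
$$|\mathbb Eg_J(\sigma_2)-\mathbb E\bar g_J(\theta_2)|\le C\sqrt{NK\,I(J;\sigma_2\mid\xi,H_2)}=o(NK).$$
By Lemma 1(a) and the information bound, the law of $H_2$ given $(\xi,J)$ has mean relative entropy $o(NK)$ with respect to $\rho^{\otimes M_2}$. By (5) and the Lipschitz property of $\bar g_J$, we may replace $H_2$ by independent $\rho$-samples at cost $o(NK)$.

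For such a sample $h$, put $\vartheta=\beta\xi h/\sqrt N$ and $y_j=\omega V_{jk}/\sqrt N$. The conditional mean of the cosine is
$$\operatorname{Re}\prod_j\bigl(\cos y_j+\mathrm i\sin y_j\tanh\vartheta_j\bigr).$$
Each factor differs from $\exp(-y_j^2/2+\mathrm iy_j\tanh\vartheta_j)$ by $O(|y_j|^3+y_j^2\vartheta_j^2)$, and both have modulus at most one. The total error is $O(N^{-1/2}+\kappa)$.

Replacing $\tanh\vartheta$ by $\vartheta$ costs at most $CK^{-1/2}|\vartheta-\tanh\vartheta|$ on average over $k$, because $\|V\|\le C_0\sqrt N$. This has mean $O(\sqrt\kappa)$. Averaging over $h$ now gives $c_k$, which proves (11).

For $V=m$, (6) shows that $\xi^\top m/N$ and $m^\top m/N$ are within $o(K)$ of $A$ in mean squared Frobenius norm. Since $\varphi$ is $C$-Lipschitz, (11) yields
$$\frac1K\sum_k\mathbb E\Bigl[\bigl|\hat c_k-e^{-\omega^2A_{kk}/2}\varphi(\omega\beta Ae_k)\bigr|+\bigl||v_k|^2/N-A_{kk}\bigr|\Bigr]\to0.$$
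This statement involves only $(\sigma,m)$, so it also holds for $V=\tilde m$. Compare it with (11) for $V=\tilde m$, and rescale $\omega$. ∎

**Lemma 6.** *Let $w=w_N\in\mathbb R^K$ satisfy $|w|\le C$, and let $h\sim\rho$.*

*(a) If $|w|_\infty\to0$ and $w^\top Rw\to v$, then $w\cdot h$ converges in law to $\mathcal N(0,v)$.*

*(b) If $|w|_\infty\ge c$, then no subsequence of $w\cdot h$ has a Gaussian limit, degenerate or not.*

*Proof.* The functions $h_k+h_l\pm h_kh_l$ are increasing. In any external field, FKG and (4) therefore give $|\operatorname{Cov}(h_kh_l,h_j)|\le R_{kj}+R_{lj}$.

Switching on a field $y$ thus changes $\mathbb Eh_kh_l$ and $\mathbb Eh_k$ by at most $C|y|_\infty$. Combining this with (4),
$$|\operatorname{Cov}_y(h_k,h_l)-R_{kl}|\le\min(R_{kl},C|y|_\infty)\le C\sqrt{R_{kl}|y|_\infty}.$$
Let $L_w(t)=\ln\mathbb Ee^{tw\cdot h}$. Use (A) and the Schur test to bound $L_w''$, and integrate twice:
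$$\bigl|L_w(t)-\tfrac{t^2}2w^\top Rw\bigr|\le C|t|^{5/2}|w|_\infty^{1/2}.\tag{12}$$
This proves (a).

For (b), suppose that the limit is $\mathcal N(0,v)$. Uniform subgaussianity gives $w^\top Rw\to v$ and $L_w(t)\to vt^2/2$. Pass to a subsequence along which the decreasing rearrangement of the numbers $|w_k|$ converges coordinatewise. Its limit lies in $\ell^2$.

Split $w=w'+w''$, where $w'$ keeps the $j$ largest entries. Then $|w''|_\infty\le C/\sqrt j$. Also $\gamma_j=\lim_N|w'|_1/\sqrt j$ is positive and tends to $0$ as $j\to\infty$. Use $L_w(t)\le t|w'|_1+L_{w''}(t)$ and (12) at $t=\sqrt{j\gamma_j}$. This gives
$$v\le\liminf_N\,w''^\top Rw''+O(\gamma_j^{1/4}).$$

On the other hand, $|w'^\top Rw''|\le\chi|w'|_1|w''|_\infty=O(\gamma_j)$ in the limit. Each spin has conditional variance at least $\cosh^{-2}(\beta^2\chi)$ given the others, so $w'^\top Rw'\ge c^2\cosh^{-2}(\beta^2\chi)$. Hence
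$$v\ge\limsup_N\,w''^\top Rw''+c^2\cosh^{-2}(\beta^2\chi)-O(\gamma_j).$$
For large $j$ the two bounds contradict each other. ∎

**Completion of the proof of Theorem 1(ii).** We claim that
$$\liminf\frac1K\sum_k\mathbb E|w_k|_4^4>0.\tag{13}$$
Suppose not. By (10), a positive fraction of the indices $k$ have $A_{kk}\ge c/2$. Along a subsequence, Lemma 5 lets us choose such an index and a realization of $w_k$ with
$$|w_k|_\infty\to0,\qquad\varphi(\omega w_k)-\varphi(\omega Ae_k)\to0\quad\text{for all rational }\omega.$$
These characteristic functions are uniformly Lipschitz. By Lemma 6(a), $(Ae_k)\cdot h$ has a Gaussian subsequential limit. This contradicts Lemma 6(b) and proves (13).

To pass from $\tilde m$ to $\tilde\xi$, define $\Theta(V)=\sum_k(v_k/\sqrt N)^{\otimes4}$ and $O=\tilde\xi^\top\xi/N$. We have $\|\Theta(\tilde m)\|_F^2\le\|\tilde m^\top\tilde m/N\|_F^2\le CK$. Conditional independence given $\sigma$ and Cauchy–Schwarz give
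$$\mathbb E\sum_{k,l}O_{kl}^4=\mathbb E\bigl\|\mathbb E[\Theta(\xi)\mid\sigma]\bigr\|_F^2\ge\frac{\bigl(\sum_k\mathbb E|w_k|_4^4\bigr)^2}{\mathbb E\|\Theta(\tilde m)\|_F^2}\ge cK.$$
Since $\|O\|\le C_0^2$, the matrix $(O_{kl}^2/C_0^4)$ is doubly substochastic. It is therefore dominated by a convex combination of permutation matrices. Thus $\sum_{k,l}O_{kl}^4\le C_0^4K\,\mathrm{ov}(\tilde\xi)$, which finishes the proof. ∎

## Appendix E. Permutation symmetry breaking for uncorrelated fields

**Proof of Theorem 2.** The function $\mathsf m$ is increasing and concave [22, Lemma 6.1]. So the right side $\mathcal T(q)$ of (3) is concave, with $\mathcal T(0)=0$, $\mathcal T'(0)=\alpha\beta^4>1$ and $\mathcal T<1$. It has a unique positive fixed point $q_*$, which is continuous in $\alpha$. Moreover, $q\le\mathcal T(q)$ exactly when $q\le q_*$.

By symmetry, $A=q_NI$. We first show that $q_N\to q_*$, using the scalar form of Proposition 1 and Lemma 4.

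At $s=0$, take the largest maximizer $b$. Lemma 4 gives $b'=b$, so $a$ solves (3). It is positive by (7), hence $a=q_*$. Now (10) gives $\liminf q_N\ge q_*$.

Conversely, let $a_s$ be the value from Lemma 4 at $s$. Convexity gives
$$q_N\le2\bigl(F_N(2s_N)-F_N(s_N)\bigr)/s_N\le a_{2s_N}+o(1).$$
Every limit point of $a_s$ as $s\to0$ satisfies $a\le\mathcal T(a)$, so it is at most $q_*$. Thus $q_N\to q_*$.

Use the construction of Appendix D, with $s_N$ chosen for both $\alpha_1$ and $\alpha$. Put $q_1=q_*(\alpha_1)$. For uniformly random $k$ and independent uniform $h$, Lemma 5 shows that $w_k\cdot h$ converges in law to $\pm q_1$. Its moments converge as well. For any $w$,
$$\mathbb E_h\bigl[(w\cdot h)^2-q_1^2\bigr]^2=(|w|^2-q_1^2)^2+2\bigl(|w|^4-|w|_4^4\bigr).$$
Hence $|w_k|$ and $|w_k|_\infty$ both tend to $q_1$ in probability. So there is a random matrix $E$, whose rows are signed basis vectors, with
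$$\mathbb E\|\tilde m^\top\xi/N-q_1E\|_F^2=o(K).$$

Let $\bar m=\mathbb E[\xi\mid\sigma,Y]$, and let $\bar m'$ be the same function of $(\sigma,\tilde Y)$. With $\delta=q_*-q_1$, we have $\mathbb E\|\bar m'-\tilde m\|_F^2=NK(\delta+o(1))$. Write $\approx$ for equality up to a mean squared Frobenius error $K(C\delta+o(1))$, where $C$ does not depend on $\alpha_1$.

The pairs $(\xi,Y)$ and $(\tilde\xi,\tilde Y)$ are independent given $\sigma$. So (6) applies to each of them and gives
$$\tilde\xi^\top\xi/N\approx\bar m'^\top\xi/N\approx q_*E,\qquad\bar m'^\top\xi/N\approx\bar m'^\top\bar m/N.$$
By (6) and polar decomposition, $\bar m/\sqrt N\approx\sqrt{q_*}\,U$ and $\bar m'/\sqrt N\approx\sqrt{q_*}\,U'$ for isometries $U,U'$. Therefore $E\approx U'^\top U$, which is a contraction.

If column $l$ of $E$ has $n_l$ nonzero entries, then
$$\|E-U'^\top U\|_F^2\ge\sum_l(\sqrt{n_l}-1)_+^2\ge\frac1{12}\sum_{l:\,n_l\ge2}n_l.$$
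Reassigning the rows counted on the right turns $E$ into a signed permutation matrix $\Pi\approx E$. Letting $\alpha_1\uparrow\alpha$ proves the first assertion.

The estimator $\bar m'$ satisfies $\mathbb E\|\bar m'\|_F^2=NK(q_*+o(1))$ and $\bar m'^\top\xi/N\approx q_*\Pi$. Its error per weight is therefore at most $1-q_*+C\sqrt\delta+o(1)$.

Conversely, for any estimator and the isometry $U$ of (8),
$$\|\hat\xi\Pi-\xi\|_F^2\ge NK-\|U^\top\xi\|_F^2\quad\text{for all }\Pi.$$
By (8), the error per weight is at least $1-q_*-o(1)$. ∎

## Appendix F. An extensive number of hidden units

**Proof of Theorem 3.** We use the unconditioned model. Suppose $F_N\to0$ along a subsequence. By (5), $\sigma$ can be coupled to a uniform sign matrix $\sigma'$ with $\mathbb E\|\sigma-\sigma'\|_F^2=o(N^2)$.

Let $\Sigma_1,\Sigma_2$ be the empirical second-moment matrices of two disjoint sets of $\lfloor M/2\rfloor$ samples. Define $\Sigma_1',\Sigma_2'$ likewise from $\sigma'$. Then $\mathbb E\|\Sigma_j-\Sigma_j'\|_*=o(N)$. Also $\|\Sigma_j'\|\le C$ outside an event of exponentially small probability.

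Let $B_j$ be a symmetric matrix of operator norm at most $C$ that is nearest to $\Sigma_j$ in nuclear norm. It is within $o(N)$ of both $\Sigma_j$ and $\Sigma_j'$ in mean nuclear norm. Given $\xi$, the matrices $B_1,B_2$ are i.i.d. Hence
$$\mathbb E\|\mathbb E[B_1\mid\xi]-I\|_F^2=\mathbb E\operatorname{tr}(B_1-I)(B_2-I)=\mathbb E\operatorname{tr}(\Sigma_1'-I)(\Sigma_2'-I)+o(N)=o(N).$$
It follows that $\Sigma=\mathbb E[\sigma^1(\sigma^1)^\top\mid\xi]$ satisfies $\mathbb E\|\Sigma-I\|_*=o(N)$.

This has two consequences. First, put $x=\xi^1\cdot\sigma^1/\sqrt N$. Since $\|\xi\|^2\le CN$ with exponentially high probability, exchangeability of the hidden units gives
$$\mathbb Ex^2-1=\mathbb E\operatorname{tr}[\xi^\top(\Sigma-I)\xi]/(NK)\to0.\tag{14}$$
Second, $\|\Sigma\|_F/N\to0$ in probability. So the overlap $\sigma^1\cdot\sigma^2/N$ of two samples tends to zero in probability.

Let $\nu$ be the visible law of the RBM with its first hidden unit deleted. It is independent of $\xi^1$, and
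$$P(\sigma^1\mid\xi)=\nu(\sigma^1)\cosh(\beta x)/\nu(\cosh\beta x).$$
The denominator has mean at most $e^{\beta^2/2}$, and $\cosh\ge1$. So the overlap of two $\nu$-samples also tends to zero in probability.

By the central limit theorem over $\xi^1$, the values of $x$ at two $\nu$-samples converge to independent standard Gaussians. They have uniformly subgaussian tails. Hence, in $L^2$,
$$\nu(\cosh\beta x)\to e^{\beta^2/2},\qquad\nu(x^2\cosh\beta x)\to(1+\beta^2)e^{\beta^2/2}.$$
Fatou's lemma gives $\liminf\mathbb Ex^2\ge1+\beta^2$, which contradicts (14). ∎

## References

[1] T. Hou, K. Y. M. Wong and H. Huang. Minimal model of permutation symmetry in unsupervised learning. arXiv:1904.13052, 2019.

[2] H. Huang and T. Toyoizumi. *Phys. Rev. E* 94:062310, 2016.

[3] H. Huang. *J. Stat. Mech.* 053302, 2017.

[4] A. Barra, G. Genovese, P. Sollich and D. Tantari. *Phys. Rev. E* 96:042156, 2017.

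[5] T. Hou and H. Huang. Statistical physics of unsupervised learning with prior knowledge in neural networks. arXiv:1911.02344; *Phys. Rev. Lett.*, 2020.

[6] R. Thériault, F. Tosello and D. Tantari. Modeling structured data learning with restricted Boltzmann machines in the teacher–student setting. arXiv:2410.16150.

[7] Y. Xu, F. Krzakala and L. Zdeborová. Learning with restricted Boltzmann machines: asymptotics of AMP and GD in high dimensions. arXiv:2505.18046.

[8] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

[9] G. Reeves. Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory* 1, 2020.

[10] F. Pourkamali, J. Barbier and N. Macris. Matrix inference in growing rank regimes. arXiv:2306.01412.

[11] J. Barbier, J. Ko and A. A. Rahman. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189; *Math. Stat. Learn.*, 2026.

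[12] X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

[13] J. Barbier and N. Macris. The adaptive interpolation method. *Probab. Theory Relat. Fields* 174, 2019.

[14] J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. arXiv:2107.09243; *Probab. Theory Relat. Fields* 186, 2023.

[15] R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.* 77, 2024.

[16] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

[17] D. Guo, S. Shamai and S. Verdú. *IEEE Trans. Inf. Theory* 51:1261, 2005; M. Payaró and D. P. Palomar. *IEEE Trans. Inf. Theory* 55:3613, 2009.

[18] K. Marton. *Ann. Probab.* 24:857, 1996; S. G. Bobkov and F. Götze. *J. Funct. Anal.* 163:1, 1999.

[19] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

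[20] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[21] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

[22] Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the two-groups stochastic block model. arXiv:1507.08685.
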